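# One-bit Compressed Sensing with Exponentially Small Irreducible Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the noise model is unknown, one-bit compressed sensing (1-bit CS) with Bernoulli measurements has an error that no sample size removes. The known bounds on this irreducible error are powers of $\|x^*\|_\infty$, and shrinking the measurement matrix lowers it only by raising the statistical error. We show that the trade-off can be avoided. Multiply each column of the matrix, once, by a random number in $[1,2]$. A polynomial-time correction of the $k$-support norm estimator then attains the Gaussian rate, with irreducible error $\exp(-c/\|x^*\|_\infty^2)$. The link function may be discontinuous and non-monotone. The exponent has the optimal order among all matrices with two-valued columns. For monotone links no condition on $\|x^*\|_\infty$ is needed: the irreducible error is $e^{-cD}$ whenever the signal is bounded away from the $D$-sparse vectors. In contrast, i.i.d. entries from a finite alphabet always leave a polynomial error. We determine its best exponent at polynomial sample sizes, and the optimal common scaling of a Bernoulli matrix.

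## 1 Introduction

The goal of noisy 1-bit CS is to estimate a $k$-sparse unit vector $x^*\in\mathbb R^p$ from measurement vectors $u_1,\dots,u_n$ and conditionally independent bits $y_i\in\{\pm1\}$ with

$$\mathbf E[y_i\mid u_i]=\theta(\langle u_i,x^*\rangle).\tag{1}$$

The link $\theta:\mathbb R\to[-1,1]$ is unknown. For Gaussian $u_i$ this costs little (Plan & Vershynin, 2013; Zhang et al., 2014; Plan et al., 2017). Thresholding $\sum_iy_iu_i$ gives error $O(\varepsilon/\lambda)$, where

$$\varepsilon=\sqrt{k\log(ep/k)/n},\qquad \lambda=\mathbf E[g\theta(g)],\qquad g\sim\mathcal N(0,1).$$

Discrete measurements are easier to implement, but they do not identify $x^*$. Econometricians know this as partial identification with discrete regressors (Magnac & Maurin, 2008; Komarova, 2013). Earlier work in 1-bit CS either bounds the resulting error or changes the setting.

The bounds involve $\tau\ge\|x^*\|_\infty$. Ai et al. (2014) obtained an irreducible $\ell_2$ error of order $\tau^{1/4}$ for the sign link, and $\tau^{1/2}$ for links with three bounded derivatives. Combining their bias estimates with the analysis of Goldstein & Wei (2019) improves these to $\tau^{1/2}$ and $\tau$; see also Genzel & Kutyniok (2018). Among changes of setting, dithering requires control of the quantizer's threshold (Thrampoulidis & Rawat, 2020; Dirksen & Mendelson, 2021), and score functions require a density (Yang et al., 2017). Chen & Banerjee (2015) proposed scaling the matrix. For twice differentiable links, this reduces the bias of their $k$-support norm estimator and increases its variance. They did not determine the optimal scale.

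In this paper we ask how small the irreducible error can be made while keeping the Gaussian rate.

- **Column scaling.** Let $u_{ij}=\pm d_j$, with each $d_j$ drawn once from $[1,2]$. For any measurable link with positive Gaussian correlation, we achieve error $O(\varepsilon+e^{-c/\tau^2})$ (Theorem 6).
- **Large entries.** For monotone links, we achieve $O(\varepsilon+e^{-cD})$ as soon as a fixed fraction of the energy of $x^*$ lies outside its $D$ largest entries (Theorem 7). The bounds above give no vanishing error for such signals in general. Both exponents have the optimal order (Proposition 8).
- **Finite alphabets.** For i.i.d. entries with $q$ values and links with $m$ bounded derivatives, the best alphabets leave an error $\tau^{(q-1)m}$, up to logarithms, at polynomial sample sizes. For Bernoulli entries we find the minimax risk up to constants, for every $n$ and every scale at most one (Theorem 9).

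Our main tool is a substitute for Stein's identity that holds for discrete entries, up to an exponentially small error, on all frequencies below $c/\tau$. It is related to cumulant expansions (Barbour, 1986), and we build it from a Newton interpolation series. That generic weights improve the behavior of Bernoulli sums is known from Littlewood–Offord theory (Rudelson & Vershynin, 2008) and from Klartag & Sodin (2012). Our use of small coordinates to measure large ones resembles the special regressor of Lewbel (2000).

Section 2 constructs the estimator and Section 3 analyzes it for sub-Gaussian entries. Sections 4 and 5 treat column scaling and finite alphabets. Section 6 concludes.

## 2 1-bit CS with a Corrected k-Support Norm Estimator

In Sections 2 and 3, the measurement vectors are independent copies of a vector $a$ with i.i.d. sub-Gaussian entries of mean zero, variance one and known law. Constants $c,C>0$ depend only on the sub-Gaussian norm unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm. The signal lies in

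$$\mathcal S=\mathcal S(k,\tau)=\{x:\ \|x\|=1,\ \|x\|_0\le k,\ \|x\|_\infty\le\tau\}.$$

Let $P(v)$ maximize $\langle x,v\rangle$ over $\mathcal S$. It keeps the $k$ largest entries of $|v|$ and returns $\operatorname{sign}(v_j)\min(\tau,t|v_j|)$ on them, with $t$ chosen to give unit norm. (If $v$ has too few nonzero entries, the remaining mass is placed arbitrarily.) For $\tau=1$, $P(\sum_iy_ia_i)$ is the estimator of Chen & Banerjee (2015).

That estimator is biased even for very smooth links. For Bernoulli entries and $\theta=\sin$, the vector $\mathbf E[ya]$ is proportional to $(\tan x_j^*)_j$. We therefore replace $a$ by a corrected vector.

Let $M(\zeta)=\mathbf Ee^{\zeta a_1}$ and $\kappa=M'/M$, so that $\kappa(0)=0$ and $\kappa'(0)=1$. Choose $r_0\in(0,1]$, depending only on the sub-Gaussian norm, such that $M\neq0$ and $|\kappa'(\zeta)-1|\le|\zeta|/(2r_0)$ for complex $|\zeta|\le r_0$. Put

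$$L=\lfloor (r_0/(100\tau))^2\rfloor,\qquad \rho=100\sqrt L,\qquad \ell_r=\min(r^{3/4},\sqrt L).$$

We assume $\tau$ is small enough that $L\ge1$. Then $c/\tau\le\rho\le r_0/\tau$. For $x\in\mathcal S$ and $s=\langle a,x\rangle$, define $M_x(\zeta)=\mathbf Ee^{\zeta s}$ and $f_x(\zeta)=(\kappa(\zeta x_j)-\zeta x_j)_j$. By independence,

$$\mathbf E[ae^{\zeta s}]=M_x(\zeta)\,(\zeta x+f_x(\zeta)).\tag{2}$$

Thus $f_x$ is the source of the bias. Integrating the bound on $\kappa'$ gives, for $|\zeta|\le\rho$ and $x,z\in\mathcal S$,

$$|f_x(\zeta)_j|\le\frac{|\zeta|^2|x_j|}{4\rho},\qquad \|f_x(\zeta)-f_z(\zeta)\|\le\frac{|\zeta|^2\|x-z\|}{2\rho},\qquad \Big|\log M_x(\zeta)-\frac{\zeta^2}2\Big|\le\frac{|\zeta|^3}{12\rho}.\tag{3}$$

Fix a current estimate $z\in\mathcal S$. Choose disjoint index sets $I_1,\dots,I_L$ with masses $b_r=\|z_{I_r}\|^2\ge1/(8\ell_r^2)$. A greedy choice works, since it uses total mass at most $\frac18\sum_{r\le L}(r^{-3/2}+L^{-1})+L\tau^2<1$. Let

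$$V_r=\frac1{b_r}\sum_{j\in I_r}z_ja_j,\qquad U_r^x(\zeta)=\frac1{b_r}\sum_{j\in I_r}z_j\kappa(\zeta x_j),\qquad N_r^x=U_1^x\cdots U_r^x .$$

By (3), $|U_r^z(\zeta)-\zeta|\le|\zeta|/4$ on $|\zeta|\le\rho$. So the only zero of $U_r^z$ in this disc is a simple zero at the origin. For a scalar or vector function $F$ analytic on the disc, we may therefore define analytic functions $F_0=F$ and $F_{r+1}=(F_r-F_r(0))/U_{r+1}^z$. They satisfy

$$F=\sum_{r<L}F_r(0)N_r^z+F_LN_L^z.\tag{4}$$

The *weight* of $F$, and the norm that controls it, are

$$W_z[F]=\sum_{r=0}^{L-1}F_r(0)\,V_1\cdots V_r,\qquad [F]=\max_{1\le r\le L}\ 2^{-r}\max_{|\zeta|\le100\ell_r}\|F(\zeta)\|.$$

**The estimator.** Let $\Psi_z(a)=a-W_z[f_z]$. Take disjoint batches of sizes $n_t=2^{t-1}$, for $t=1,\dots,t_*=\lfloor\log_2n\rfloor$. Starting from any $z^0\in\mathcal S$, set

$$z^t=P\Big(\frac1{n_t}\sum_{i\in\text{batch }t}y_i\Psi_{z^{t-1}}(a_i)\Big),\qquad \hat x=z^{t_*}.\tag{5}$$

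The coefficients $F_r(0)$ come from dividing power series truncated at order $L\le k$, so (5) needs polynomially many arithmetic operations.

The next lemma shows that the weight of $F$ acts on exponentials as multiplication by $F$.

**Lemma 1** *Let $x,z\in\mathcal S$, $\delta=\|x-z\|$ and $s=\langle a,x\rangle$.*

*(a) The $r$-th term of $W_z[F]$ has $L^2$ norm at most $2\cdot5^{-r}[F]$.*

*(b) On $\Gamma=\{|\zeta|\le\rho,\ |\mathrm{Re}\,\zeta|\le1\}$ we have $\mathbf E[W_z[F]e^{\zeta s}]=M_xF+G_1+G_2$, where $G_1,G_2$ are analytic and, for every integer $0\le j\le L$,*

$$\|G_1\|\le C[F]\,\delta\,|\zeta|e^{-|\zeta|^2/6},\qquad \|G_2\|\le C[F]\,e^{-L}|\zeta|^je^{-|\zeta|^2/6}.$$

*Proof:* On a circle of radius $R\le\rho$ we have $|U_r^z|\ge3R/4$. By the maximum principle, each step of the recursion multiplies the maximum over that disc by at most $3/R$. Hence, for $1\le r\le L$,

$$\|F_r(\zeta)\|\le(0.06/\ell_r)^r[F]\qquad\text{for }|\zeta|\le100\ell_r.\tag{6}$$

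Also $\|F(0)\|\le2[F]$, and $\|V_1\cdots V_r\|_{L^2}=\prod_{i\le r}b_i^{-1/2}\le(\sqrt8\ell_r)^r$. This proves (a).

Since the blocks are disjoint, $\mathbf E[V_1\cdots V_re^{\zeta s}]=M_xN_r^x$. By (4), the identity in (b) holds with

$$G_1=M_x\sum_{1\le r<L}F_r(0)(N_r^x-N_r^z),\qquad G_2=-M_xF_LN_L^z.$$

On $\Gamma$ we have $\mathrm{Re}\,\zeta^2\le2-|\zeta|^2$, so (3) gives

$$|M_x(\zeta)|\le e\cdot e^{-|\zeta|^2/4}\,e^{-|\zeta|^2/6}.\tag{7}$$

We use the middle factor through the inequality $t^ie^{-t^2/4}\le i^{i/2}$, with $0^0=1$.

By (3) and Cauchy–Schwarz, $|U_i^x|\le\frac32|\zeta|\,\|x_{I_i}\|/\sqrt{b_i}$, and likewise for $z$. Also $|U_i^x-U_i^z|\le\frac32|\zeta|\delta/\sqrt{b_i}$. Write $N_r^x-N_r^z$ as a telescoping sum of $r$ products. Each product involves $r-1$ block norms whose squares sum to at most 2. By the AM–GM inequality their product is at most $(2/(r-1))^{(r-1)/2}$, read as 1 when $r=1$. Thus

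$$|N_r^x-N_r^z|\,e^{-|\zeta|^2/4}\le r(6\ell_r)^r\delta|\zeta|.$$

With (6), (7) and $\sum_rr(0.36)^r<\infty$, this bounds $G_1$. Finally, $\ell_L=\sqrt L$ and $|N_L^z|\le(5|\zeta|/4)^L$, so

$$\|F_LN_L^z\|e^{-|\zeta|^2/4}\le[F]\,(0.075/\sqrt L)^LL^{(L-j)/2}|\zeta|^j\le[F]e^{-L}|\zeta|^j.\qquad\blacksquare$$

## 3 Recovery Analysis: Sub-Gaussian Measurements

We split the link by frequency. Fix a smooth even function $\chi$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For a cutoff $\Omega$, let

$$\varphi_\Omega(t)=\frac1{2\pi}\int\chi(\omega/\Omega)e^{i\omega t}d\omega,\qquad\theta_{\rm lo}=\theta*\varphi_\Omega,\qquad\theta_{\rm hi}=\theta-\theta_{\rm lo}.$$

The function $\theta_{\rm lo}$ is entire, and $\|\theta_{\rm hi}\|_\infty\le C$. The cutoff appears only in the analysis. We write $B=\min(1,\|\theta'\|_\infty)$, where the norm of a derivative that does not exist is $\infty$. Note that $\lambda\le B$.

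High frequencies enter through noise stability (O'Donnell, 2014). Let $a'$ be obtained from $a$ by resampling each entry independently with probability $1/2$. For $Z=Z(a)$ in $L^2$, let $Z_r$ be the part of order $r$ in its Hoeffding decomposition, and define

$$\mathcal A(Z)^2=\mathbf E\big[Z(a)\overline{Z(a')}\big]=\sum_r2^{-r}\|Z_r\|_{L^2}^2.$$

This is a norm, and $\mathcal A(Z)\le\|Z\|_{L^2}$.

Low frequencies are handled by the linear functional

$$\mathcal T[G]=\int\theta(t)\,\frac1{2\pi}\int\chi(\omega/\Omega)G(i\omega)e^{-i\omega t}\,d\omega\,dt.$$

By Fubini's theorem, $\mathcal T$ sends $\mathbf E[Ze^{\zeta s}]$ to $\mathbf E[Z\theta_{\rm lo}(s)]$. It sends $\zeta M_x$ to $\mathbf E\theta_{\rm lo}'(s)$, and $e^{\xi\zeta}M_x$ to $\mathbf E\theta_{\rm lo}(s+\xi)$.

**Lemma 2** *Let $1\le\Omega\le\rho/2$. If $G$ is analytic on $\Gamma$ and $\|G(\zeta)\|\le\eta|\zeta|^je^{-|\zeta|^2/8}$ there, then $\|\mathcal T[G]\|\le C\eta\|\theta^{(j)}\|_\infty$.*

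*Proof:* The function $\tilde G=G/\zeta^j$ is analytic. Apply Cauchy's estimates on unit discs centered at $i\omega$, for $|\omega|\le\Omega$. They show that $\chi(\omega/\Omega)\tilde G(i\omega)$ and its first two derivatives have $L^1$ norms at most $C\eta$. Its Fourier transform $\tilde q$ is therefore a Schwartz function with $\|\tilde q(t)\|\le C\eta/(1+t^2)$. The inner integral in $\mathcal T[G]$ equals $(-1)^j\tilde q^{(j)}(t)$. Integrating by parts $j$ times finishes the proof. ∎

**Proposition 3** *Let $x,z,\delta,s$ be as in Lemma 1. Let $1\le\Omega\le\rho/2$, $0\le j\le L$ and $\mu=\mathbf E\theta_{\rm lo}'(s)$. Then:*

*(a) $|\mu-\lambda|\le CB/\Omega$.*

*(b) $\|\mathbf E[\Psi_z\theta(s)]-\mu x\|\le C\big(B\delta/\rho+e^{-L}\|\theta^{(j)}\|_\infty+\mathcal A(\theta_{\rm hi}(s))\big)$.*

*(c) For complex $|\xi|\le X$, we have $[e^{\xi\zeta}]\le C_X$ and*

$$\big|\mathbf E[W_z[e^{\xi\zeta}]\,\theta_{\rm lo}(s)]-\mathbf E\theta_{\rm lo}(s+\xi)\big|\le C_X(\delta+e^{-L}).$$

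*Proof:* (a) By (3), $|\zeta(M_x-e^{\zeta^2/2})|\le C\rho^{-1}|\zeta|^4e^{-5|\zeta|^2/12}$ on $\Gamma$. Lemma 2, with exponents 0 and 1, gives $|\mu-\mathbf E[g\theta_{\rm lo}(g)]|\le CB/\rho$. Let $\phi$ be the normal density and $\phi_{\rm hi}=\phi-\phi*\varphi_\Omega$. Then $\lambda-\mathbf E[g\theta_{\rm lo}(g)]=-\int\theta\phi_{\rm hi}'$. This is at most $CB/\Omega$ in absolute value, because $\phi_{\rm hi}$ and $\phi_{\rm hi}'$ have $L^1$ norms at most $C/\Omega$.

(b) By (3), $[f_z]\le C/\rho$. Equation (2) and Lemma 1 with $F=f_z$ give

$$\mathbf E[\Psi_z\theta_{\rm lo}(s)]-\mu x=\mathcal T[M_x(f_x-f_z)-G_1]-\mathcal T[G_2].$$

By (3), (7) and Lemma 2 with exponents 0 and 1, the first term has norm at most $CB\delta/\rho$. The second has norm at most $Ce^{-L}\|\theta^{(j)}\|_\infty$.

Now let $Z=\theta_{\rm hi}(s)$. Bessel's inequality gives $\|\mathbf E[aZ]\|\le\|Z_1\|_{L^2}\le\sqrt2\mathcal A(Z)$. The product $V_1\cdots V_r$ has pure Hoeffding order $r$. So Lemma 1(a) gives

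$$\|\mathbf E[W_z[f_z]Z]\|\le2[f_z]\sum_r5^{-r}2^{r/2}\mathcal A(Z)\le C\mathcal A(Z).$$

(c) We have $[e^{\xi\zeta}]\le\sup_r2^{-r}\exp(100Xr^{3/4})<\infty$. Apply Lemmas 1 and 2 with exponent 0. ∎

Part (b) holds for every $z\in\mathcal S$, so the iteration needs no initialization.

**Theorem 4** *There is a constant $C_0$ with the following property. Let $x^*\in\mathcal S$, let $\theta$ be measurable with $\lambda>0$, and suppose $C_0B/\lambda\le\Omega\le\rho/2$. Then, for every $0\le j\le L$, the estimator (5) satisfies*

$$\mathbf E\|\hat x-x^*\|\le\frac C\lambda\Big(\varepsilon+\mathcal A\big(\theta_{\rm hi}(\langle a,x^*\rangle)\big)+e^{-L}\|\theta^{(j)}\|_\infty\Big).$$

*Proof:* For large $C_0$ we have $\Omega\ge1$, and Proposition 3(a) gives $\mu\ge\lambda/2$. Let $v$ be the average in (5). Write $\|\cdot\|_{(2k)}$ for the Euclidean norm of the $2k$ largest entries. Since $\langle z^t-x^*,v\rangle\ge0$,

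$$\frac\mu2\|z^t-x^*\|^2\le\langle z^t-x^*,v-\mu x^*\rangle\le\|z^t-x^*\|\,\|v-\mu x^*\|_{(2k)}.$$

Condition on $z^{t-1}$. The vector $ya$ is sub-Gaussian because $|y|=1$. The $2k$-sparse unit vectors have a $1/2$-net, support by support, of total size $e^{Ck\log(ep/k)}$. So the centered average of $y_ia_i$ has expected $\|\cdot\|_{(2k)}$ norm at most $C\sqrt{k\log(ep/k)/n_t}$. By Lemma 1(a), the centered average of the correction terms has expected Euclidean norm at most $C/\sqrt{n_t}$.

Let $e_t=\mathbf E\|z^t-x^*\|$, and let $\Delta$ be the sum of the last two terms in the parentheses of the theorem. Proposition 3(b) gives

$$e_t\le\frac{CB}{\lambda\rho}\,e_{t-1}+\frac C\lambda\big(2^{(t_*-t)/2}\varepsilon+\Delta\big).$$

For large $C_0$ the first coefficient is at most $1/4$. Hence $e_{t_*}\le2\cdot4^{-t_*}+C(\varepsilon+\Delta)/\lambda$, and $4^{-t_*}\le4/n^2\le4\varepsilon/\lambda$. ∎

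**Remark** Apart from an exponentially small term, the only bias left is aliasing. It arises when a rapidly oscillating function of $\langle a,x^*\rangle$ correlates with low-degree functions of $a$. The next two sections bound it for particular designs.

Both sections use a windowing step. The *spectrum* of a bounded function is the support of its distributional Fourier transform. For bounded $h$ and $T\ge1$, let $h_T(t)=h(t)\big(\frac{\sin(t/T)}{t/T}\big)^2$. Then $h_T$ is integrable, its spectrum lies within $2/T$ of that of $h$, and

$$|\hat h_T|\le\pi T\|h\|_\infty,\qquad|h(t)-h_T(t)|\le\|h\|_\infty|t|/T.\tag{8}$$

## 4 Recovery Analysis: Column-Scaled Bernoulli Measurements

Now let the $a_{ij}$ be independent uniform signs. Let $d_1,\dots,d_p$ be independent and uniform on $[1,2]$, and set $u_{ij}=d_ja_{ij}$. The $d_j$ are known to the decoder and shared by all rows. Writing $\circ$ for the entrywise product, we have $\langle u_i,x^*\rangle=\langle a_i,d\circ x^*\rangle$.

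**Lemma 5** *Let $x^*$ be a unit vector whose entries of magnitude at most $\tau$ have total squared mass at least $\gamma^2$. Let $|h|\le1$ have spectrum outside $(-\Omega/2,\Omega/2)$, where $\Omega\ge\gamma/\tau$. Then, with constants depending only on $\gamma$,*

$$\mathbf E_d\,\mathcal A\big(h(\langle a,d\circ x^*\rangle)\big)^2\le Ce^{-c/\tau^2}.$$

*Proof:* We may assume that $\tau$ is small, so that $\Omega\ge8$. Let $E$ be the set of indices where $a'_j=-a_j$. It contains each index independently with probability $1/4$, and it is independent of $a$ and $d$. Then $\langle a,d\circ x^*\rangle=X+Y$ and $\langle a',d\circ x^*\rangle=X-Y$, where $X$ and $Y$ are the sums of $a_jd_jx_j^*$ over $E^c$ and $E$. Given $E$, these sums are independent.

By Hoeffding's inequality, except with probability $2e^{-\gamma^2/(32\tau^2)}$, the small entries carry squared mass at least $\gamma^2/8$ in both $E$ and $E^c$. Fix such an $E$. We have

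$$|\mathbf Ee^{ita_jd_j}|=\Big|\cos(3t/2)\,\frac{\sin(t/2)}{t/2}\Big|\le(1+ct^2)^{-1/2}.$$

Moreover $1+c\omega^2v^2\ge(1+c\omega^2\tau^2)^{v^2/\tau^2}$ for $|v|\le\tau$. So the characteristic functions $\psi_X,\psi_Y$ are both bounded in modulus by

$$\Phi(\omega)=(1+c\tau^2\omega^2)^{-\gamma^2/(16\tau^2)}.$$

This function satisfies $\int\Phi\le C/\tau$ and $\int_{|\omega|\ge\Omega/4}\Phi\le C\tau^{-1}e^{-c/\tau^2}$. By Fourier inversion,

$$\mathbf E[h_T(X+Y)h_T(X-Y)\mid E]=\frac1{4\pi^2}\iint\hat h_T(\omega)\hat h_T(\omega')\,\psi_X(\omega+\omega')\,\psi_Y(\omega-\omega')\,d\omega\,d\omega'.$$

The integrand vanishes unless $|\omega|\ge\Omega/4$, and then one of $|\omega\pm\omega'|$ is at least $\Omega/4$. By (8), the integral is at most $CT^2e^{-c/\tau^2}$. The exceptional sets $E$ contribute at most their probability. Replacing $h_T$ by $h$ using (8) bounds the quantity in the lemma by $CT^2e^{-c/\tau^2}+C/T^2$. Take $T=e^{c/(4\tau^2)}$. ∎

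To decode, run (5) on the pairs $(a_i,y_i)$ with $\mathcal S(k,2\tau)$, divide the $j$-th entry by $d_j$, and normalize.

**Theorem 6** *Let $\theta:\mathbb R\to[-1,1]$ be any measurable function with $\lambda_*=\inf_{1\le\sigma\le2}\mathbf E[g\theta(\sigma g)]>0$. Let $x^*\in\mathcal S(k,\tau)$ with $\tau\le c\lambda_*$. Then, with absolute constants,*

$$\mathbf E\|\hat x-x^*\|\le\frac C{\lambda_*}\left(\sqrt{\frac{k\log(ep/k)}n}+e^{-c/\tau^2}\right).$$

*Proof:* Condition on $d$, and let $\sigma=\|d\circ x^*\|\in[1,2]$. The pairs $(a_i,y_i)$ follow (1) with signal $d\circ x^*/\sigma\in\mathcal S(k,2\tau)$ and link $\theta(\sigma\cdot)$. Apply Theorem 4 with $j=0$ and $\Omega=\sigma\rho/4$.

At this cutoff, the high-frequency part of $\theta(\sigma\cdot)$ is $h(\sigma\cdot)$, where $h=\theta-\theta*\varphi_{\rho/4}$ does not depend on $d$. So Lemma 5 bounds the average over $d$ of the aliasing term by $Ce^{-c/\tau^2}$. Dividing by $d$ and normalizing multiplies the error by at most 4. ∎

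**Remark** For nondecreasing links, $\lambda_*=\lambda$. If $\|x^*\|_\infty=O(k^{-1/2})$, the Gaussian guarantee therefore holds for all $n$ up to $e^{ck}$. One can also regard $d$ as part of the signal. The theorem then says that an unmodified Bernoulli matrix has exponentially small irreducible error on randomly perturbed signals.

We next remove the assumption on $\|x^*\|_\infty$. Following Rudelson & Vershynin (2008), call $x^*$ *$(D,\gamma)$-incompressible* if $\|x^*_{H^c}\|\ge\gamma$ for every set $H$ of at most $D$ indices. Such a signal may have entries of constant size.

**Theorem 7** *Fix $\gamma,\lambda_0\in(0,1)$. Given $k$ and $D$, there is a polynomial-time estimator with the following guarantee. For every $k$-sparse, $(D,\gamma)$-incompressible unit vector $x^*$ and every nondecreasing link with $\lambda\ge\lambda_0$,*

$$\mathbf E\|\hat x-x^*\|\le C(\varepsilon+e^{-cD}),$$

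*where $c,C$ depend only on $\gamma$ and $\lambda_0$.*

*Proof:* We may assume that $D$ is large and $\varepsilon\le1/2$. Note that $D<k$. We may also assume $D\le C\log n$: lowering $D$ preserves incompressibility, and $e^{-cD}\le\varepsilon$ once $D$ is a large enough multiple of $\log n$.

Condition on $d$, and put $x=d\circ x^*$ and $s=\langle a,x\rangle$. Split the sample into three parts of nearly equal size, one for each step below.

Since $\lambda=\int\phi\,d\theta$ and $d\theta$ has mass at most 2, the measure $d\theta$ gives mass at least $\lambda_0$ to a fixed bounded interval. Therefore

$$\mathbf E[g\theta(\sigma g+Z)]=\mathbf E\int\phi\Big(\frac{v-Z}\sigma\Big)d\theta(v)\ge c\tag{9}$$

whenever $\gamma/2\le\sigma\le2$ and $Z$ is independent of $g$ with $\|Z\|_{L^2}\le6/\gamma$.

*Step 1: locate the large entries.* Let $w=\mathbf E[ya]$, let $\hat w$ be its empirical version, and let $H$ index the $D$ largest entries of $|\hat w|$. With $s_{-j}=s-a_jx_j$,

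$$w_j=\tfrac12\mathbf E[\theta(s_{-j}+x_j)-\theta(s_{-j}-x_j)].$$

Consider the terms of $s_{-j}$ outside the $D$ largest entries of $x^*$. Their coefficients are at most $2/\sqrt D$, and their total variance is at least $\gamma^2/4$. By the Berry–Esseen theorem, replacing their sum by a Gaussian changes $w_j$ by at most $C/\sqrt D$, as $\theta$ has variation at most 2. Since $\frac d{dt}\mathbf E\theta(\sigma g+Z+t)=\sigma^{-1}\mathbf E[g\theta(\sigma g+Z+t)]$, inequality (9) gives

$$|w_j|\ge c|x_j|-C/\sqrt D.$$

Also $\|w\|\le1$ by Bessel's inequality. So if $\|\hat w-w\|_\infty\le D^{-1/2}$, then every $j\notin H$ has $|w_j|\le3/\sqrt D$, and hence $|x_j|\le C/\sqrt D$.

This event fails with probability at most $2pe^{-cn/D}$. We may assume that $\varepsilon$ is below a small constant, so that $p/k\le e^{cn/(2D)}$ and $k\le n$. The failure probability is then at most $2ne^{-cn/(2D)}\le C/n$. Condition on a successful $H$.

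*Step 2: estimate the small entries.* Let $\sigma=\|x_{H^c}\|\in[\gamma,2]$ and $s_H=\langle a_H,x_H\rangle$. The pair $(a_{H^c},y)$ follows (1) with signal $x_{H^c}/\sigma\in\mathcal S(k,C/\sqrt D)$ and link $t\mapsto\mathbf E\theta(\sigma t+s_H)$. By (9), this link has Gaussian correlation at least $c$.

Let $\rho$ and $L$ correspond to $\tau=C/\sqrt D$. From now on, split $\theta$ at the cutoff $\rho/4$, and put $A=\mathcal A(\theta_{\rm hi}(s))$. At the cutoff $\sigma\rho/4$, the high-frequency part of the new link gives the random variable $\mathbf E[\theta_{\rm hi}(s)\mid a_{H^c}]$. Conditioning only deletes Hoeffding components, so its $\mathcal A$ norm is at most $A$. Theorem 4 yields an estimate $z$ whose error $\delta=\|z-x_{H^c}/\sigma\|$ satisfies

$$\mathbf E\delta\le C(\varepsilon+A+e^{-L}).$$

*Step 3: estimate the large entries.* Condition on $z$. For $j\in H$ we estimate $\xi_j^*=x_j/\sigma$, which lies in $[-X,X]$ with $X=2/\gamma$. Define

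$$R_j(\xi)=\mathbf E[a_j\theta_{\rm lo}(s-\sigma\xi a_j)].$$

Then $R_j(\xi_j^*)=0$, because $a_j$ is independent of $s_{-j}$. Also $R_j'(\xi)=-\sigma\mathbf E\theta_{\rm lo}'(s-\sigma\xi a_j)$. Proposition 3(a), applied given $a_H$, and (9) show that $c\le-R_j'\le C$ on $[-X,X]$.

Since $a_j=\pm1$, we can write $R_j=Q_j-Q_0$, where

$$Q_j(\xi)=\tfrac12\mathbf E\big[a_j(\theta_{\rm lo}(s+\sigma\xi)+\theta_{\rm lo}(s-\sigma\xi))\big],\qquad Q_0(\xi)=\tfrac12\mathbf E\big[\theta_{\rm lo}(s+\sigma\xi)-\theta_{\rm lo}(s-\sigma\xi)\big].$$

Let $\hat Q_j$ and $\hat Q_0$ be the empirical means of $ya_jW_z[\cosh\xi\zeta]$ and $yW_z[\sinh\xi\zeta]$. For every complex $|\xi|\le2X$,

$$\mathbf E\sum_{j\in H\cup\{0\}}|\hat Q_j(\xi)-Q_j(\xi)|^2\le C\big(D/n+\delta^2+e^{-2L}+A^2\big)=:\eta^2.\tag{10}$$

Indeed, the variances sum to at most $CD/n$ by Lemma 1(a). The low-frequency bias is bounded by Proposition 3(c), applied given $a_H$, followed by Bessel's inequality for $(a_j)_{j\in H}$. For the high-frequency bias, the variables $a_jV_1\cdots V_r$ with $j\in H$ are orthogonal and have order $r+1$. Therefore

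$$\sum_{j\in H}\big|\mathbf E[\theta_{\rm hi}(s)a_jV_1\cdots V_r]\big|^2\le2^{r+1}A^2\|V_1\cdots V_r\|_{L^2}^2.$$

We sum over $r$ using the triangle inequality and Lemma 1(a). The term $j=0$ is bounded in the same way.

The errors in (10) are entire functions of $\xi$, and the error for $j=0$ vanishes at the origin. Put $\hat R_j=\hat Q_j-\hat Q_0$. Cauchy's formula on $|\xi|=2X$ gives random variables $\eta_j\ge0$, for $j\in H\cup\{0\}$, such that $\mathbf E\sum_j\eta_j^2\le C\eta^2$ and

$$|\hat R_j(\xi)-R_j(\xi)|\le\eta_j+|\xi|\eta_0\qquad\text{on }[-X,X].$$

Let $\hat\xi_j$ minimize $|\hat R_j|$ over $n^{-1}\mathbb Z\cap[-X,X]$. Comparing it with the grid point next to $\xi_j^*$ on the side of the origin gives

$$c|\hat\xi_j-\xi_j^*|\le C/n+2\eta_j+\big(2|\xi_j^*|+|\hat\xi_j-\xi_j^*|\big)\eta_0.$$

When $\eta_0\le c/2$, this gives $\|\hat\xi-\xi^*\|^2\le C(D/n^2+\sum_j\eta_j^2)$, since $\|\xi^*\|\le X$. The opposite event has probability at most $C\eta$.

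The vector $(z,\hat\xi)$ estimates $d\circ x^*/\sigma$. Divide it by $d$ and normalize. Given $d$, the expected error is at most $C(\varepsilon+A+e^{-L})$. Finally, $L\ge cD$, and Lemma 5 with $\tau=D^{-1/2}$ gives $\mathbf E_dA\le Ce^{-cD}$. ∎

A standard counting argument shows that neither exponent can be improved, even when the link is known.

**Proposition 8** *Let $\tau\le1/2$, $k\ge2/\tau^2$ and $\theta=\operatorname{sign}$. Suppose each column of the matrix takes at most two values, fixed (possibly at random) before measuring. Then, for every $n$, every estimator has expected error at least $e^{-C/\tau^2}$ for some $x^*\in\mathcal S(k,\tau)$.*

*Proof:* Let $\ell=\lceil2/\tau^2\rceil$. Draw $x^*$ uniformly from the spherical cap in $\mathbb R^\ell$ of radius $\tau/4$ around $\ell^{-1/2}(1,\dots,1)$, and pad it with zeros. This cap lies in $\mathcal S(k,\tau)$.

Fix the randomness of the design and of the estimator. On these coordinates there are at most $2^\ell$ possible rows. Their hyperplanes cut $\mathbb R^\ell$ into at most $2^{\ell^2}$ open cells, and the estimate is constant on each cell. A ball of radius $r$ covers at most a fraction $(Cr/\tau)^{\ell-1}$ of the cap. So the error exceeds $r=c\tau4^{-\ell}$ with probability at least $1/2$. ∎

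Every vector in $\mathcal S(k,\tau)$ is $(\lfloor1/(2\tau^2)\rfloor,1/\sqrt2)$-incompressible, so the proposition also applies to Theorem 7.

## 5 Recovery Analysis: Finite Alphabets

We now return to i.i.d. entries with a common scale, the setting of Chen & Banerjee (2015). Let $u_i=\sigma a_i$ with $0<\sigma\le1$, where the entries of $a_i$ have mean zero, variance one and exactly $q\ge2$ values.

Let $\mathcal F_m$ consist of the nondecreasing $C^m$ links whose first $m$ derivatives are bounded by 1 and which satisfy $\theta'\ge\nu$ on $[-1,1]$. Here $\nu=\nu(m)>0$ is a sufficiently small constant. Let $\mathcal R$ be the minimax expected $\ell_2$ error over $\mathcal S(k,\tau)\times\mathcal F_m$. In this section, constants depend on $m$ and on the law of the entries.

**Theorem 9** *Let $m\ge1$, $n\ge2$, $\tau\le c$ and $2/\tau^2\le k\le p/2$. Put $\Lambda=\min(\log n,\tau^{-2})$.*

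*(a) For every law on $q$ points,*

$$\mathcal R\ge c\min\Big\{1,\ \frac\varepsilon\sigma+\sigma^{m-1}\big(\tau^{q-1}\Lambda^{-(q-2)/2}\big)^m\Big\}.$$

*(b) For the standardized uniform law on $\{0\}\cup\{2^{i/(q-1)}:0\le i\le q-2\}$, the estimator (5) has expected error at most*

$$C\Big(\frac\varepsilon\sigma+\sigma^{m-1}\big(\tau^{q-1}\log^{(q-2)/2}(1/\tau)\big)^m\Big).$$

*Proof:* (a) Let $\theta_0=c_0\tanh$, with $c_0\le1/2$ chosen so that its first $m$ derivatives are bounded by $1/2$. We take $\nu\le c_0/5$.

For the first term, fix the link $\theta_0$. Consider signals $(\sqrt{1-\delta^2}\,x_0,\ \delta v)$ with $\delta\le1/2$. Here $x_0$ is the flat unit vector on the first $\lceil k/2\rceil$ coordinates, and $v$ is a flat $\lfloor k/2\rfloor$-sparse unit vector on the others. These signals lie in $\mathcal S(k,\tau)$. The Varshamov–Gilbert lemma supplies $e^{ck\log(ep/k)}$ choices of $v$ at mutual distance at least $c$. The pairwise Kullback–Leibler divergences are at most $Cn\sigma^2\delta^2$. Fano's inequality with $\delta=c\min(1,\varepsilon/\sigma)$ gives $\mathcal R\ge c\delta$.

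For the second term, let the letters be $\alpha_1<\dots<\alpha_q$, and let $\ell=\lceil\tau^{-2}\rceil$. Call a row *typical* if the count of each letter among its first $\ell$ entries is within $J=C\sqrt\Lambda/\tau$ of its mean. With probability at least $1/2$, all rows are typical. This follows from Hoeffding's inequality if $\Lambda=\log n$, and is automatic otherwise.

Let $Q=\lceil C_1J\rceil$. By Dirichlet's theorem there is an integer $1\le N\le Q^{q-2}$ such that every $N(\alpha_i-\alpha_1)/(\alpha_2-\alpha_1)$ is within $1/Q$ of an integer. Put $\omega=2\pi N/(\alpha_2-\alpha_1)$. On typical rows, $\omega\sum_{j\le\ell}a_j$ is then within $2\pi q/C_1$ of a fixed phase $t_0$, modulo $2\pi$.

Let $b=\pi/(\alpha_q-\alpha_1)$, so that $b/\omega\le1/2$ and the points $b\alpha_i$ are distinct modulo $2\pi$. Fix a smooth $2\pi$-periodic function $w$ that equals $\alpha_i$ on a neighborhood of each $b\alpha_i$. Take $C_1$ large enough that these neighborhoods have radius at least $2\pi q/C_1$. Define unit vectors

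$$x=\beta\,(1,\dots,1,b/\omega,0,\dots,0),\qquad x'=\beta'\,(1,\dots,1,(b+\eta)/\omega,0,\dots,0),$$

each with $\ell$ ones, where $h=\sigma\beta/\omega\le1$ and $\eta=c_1h^{m-1}$. For small $c_1$, both lie in $\mathcal S(k,\tau)$. We have $\beta\ge\tau/2$ and $0\le1-\beta'/\beta\le C\eta/(\omega\ell)$. Comparing coordinate $\ell+1$ gives

$$\|x-x'\|\ge c\beta\eta/\omega=cc_1h^m/\sigma.$$

Let $G(t)=(\beta'/\beta)\big(t+h\eta\,w(t/h-t_0)\big)$. On a typical row, at $t=\sigma\langle a,x\rangle$ we have $w(t/h-t_0)=a_{\ell+1}$. Hence

$$G(\sigma\langle a,x\rangle)=\sigma\langle a,x'\rangle.$$

The quantities $|G(0)|$, $|G'-1|$ and $|G^{(j)}|$ for $2\le j\le m$ are at most $Cc_1$. So $\theta_0\circ G\in\mathcal F_m$ for small $c_1$. The models $(x,\theta_0\circ G)$ and $(x',\theta_0)$ give the same law to the bits whenever all rows are typical. Thus $\mathcal R\ge\|x-x'\|/4$. Since $h\ge c\sigma\tau^{q-1}\Lambda^{-(q-2)/2}$, part (a) follows.

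(b) Apply Theorem 4 to the link $\vartheta=\theta(\sigma\cdot)$, with $j=m$ and $\Omega=\rho/2$. Here $B\le\sigma$, $\lambda\ge c\sigma$ and $\|\vartheta^{(m)}\|_\infty\le\sigma^m$. It remains to bound the aliasing term.

All moments of $\varphi_\Omega$ of positive order vanish. Taylor's theorem therefore gives $\|\vartheta-\vartheta*\varphi_{\Omega'}\|_\infty\le C(\sigma/\Omega')^m$ for any cutoff $\Omega'$. Taking $\Omega'=\Omega$ settles $q=2$.

For $q\ge3$ we use Perron's theorem (Schmidt, 1980, Chapter II). It states that if $1,\gamma_1,\dots,\gamma_r$ is a basis of a real number field, then $\max_i\operatorname{dist}(N\gamma_i,\mathbb Z)\ge c|N|^{-1/r}$ for all nonzero integers $N$. Take $\gamma_i=2^{i/(q-1)}$, with $\gamma_0=1$ and $r=q-2$. Rounding a real $t$ to the nearest integer shows that

$$\max_{0\le i\le q-2}\operatorname{dist}(t\gamma_i,\mathbb Z)\ge c\min(|t|,|t|^{-1/(q-2)}).$$

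The characteristic function $\psi$ of one entry therefore satisfies

$$1-|\psi(t)|^2=q^{-2}\sum_{i,l}\big(1-\cos t(\alpha_i-\alpha_l)\big)\ge c\min(t^2,|t|^{-2/(q-2)}).$$

For $|\omega|\ge\Omega/4$, this gives $1-|\psi(\omega x_j^*)|^2\ge c(x_j^*/\tau)^2(|\omega|\tau)^{-2/(q-2)}$. With $s=\langle a,x^*\rangle$, we obtain

$$\mathcal A(e^{i\omega s})^2=\prod_j\frac{1+|\psi(\omega x_j^*)|^2}2\le\exp\big(-c\tau^{-2}(|\omega|\tau)^{-2/(q-2)}\big).$$

Let $\Omega_1=c_2\tau^{-(q-1)}\log^{-(q-2)/2}(1/\tau)$. If $c_2$ is small, then $\mathcal A(e^{i\omega s})\le\Omega_1^{-2m-1}$ for $\Omega/4\le|\omega|\le2\Omega_1$. Also $\Omega_1\ge\Omega$ for small $\tau$.

Write $\vartheta_{\rm hi}=(\vartheta-\vartheta*\varphi_{\Omega_1})+h$. The first part is bounded by $C(\sigma/\Omega_1)^m$. The function $h$ is bounded by $C\sigma^m$ and has spectrum in $\Omega/2\le|\omega|\le\Omega_1$. By (8), Fourier inversion and the triangle inequality,

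$$\mathcal A(h(s))\le C\sigma^m\big(T^{-1}+T\Omega_1^{-2m}\big).$$

Taking $T=\Omega_1^m$ gives $\mathcal A(\vartheta_{\rm hi}(s))\le C(\sigma/\Omega_1)^m$, which proves (b). ∎

**Remark** For Bernoulli entries the logarithms disappear, and

$$\mathcal R\asymp\min\{1,\ \varepsilon/\sigma+\sigma^{m-1}\tau^m\}.$$

So the trade-off found by Chen & Banerjee (2015) binds every estimator. For $\varepsilon\le1$, the optimal common scale is $\sigma\asymp\min(1,\varepsilon^{1/m}/\tau)$, with risk of order $\varepsilon+\tau\varepsilon^{1-1/m}$. For their twice differentiable links, this eventually decays only as $n^{-1/4}$. Since $\Lambda\le\tau^{-2}$, part (a) also shows that, at a fixed scale, no i.i.d. finite alphabet has the exponentially small error of Theorem 6.

## 6 Conclusions

The irreducible error of 1-bit CS has a low-frequency part, which a better decoder removes, and an aliasing part, which depends on the design. Scaling the columns of a Bernoulli matrix makes the total exponentially small at no cost in statistical rate, and the exponent has the optimal order for two-valued columns. A common scaling cannot do this, whatever the decoder.

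The guarantees hold in expectation for each fixed signal and link, and the constants have not been optimized. For alphabets with at least three letters, the bounds match up to logarithms when $n$ is polynomial in $1/\tau$. The exact exponent as $n\to\infty$ remains open.

## References

A. Ai, A. Lapanowski, Y. Plan, and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra Appl.*, 441:222–239, 2014.

A. D. Barbour. Asymptotic expansions based on smooth functions in the central limit theorem. *Probab. Theory Related Fields*, 72, 1986.

S. Chen and A. Banerjee. One-bit compressed sensing with the k-support norm. In *AISTATS*, 2015.

S. Dirksen and S. Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *J. Eur. Math. Soc.*, 23, 2021.

M. Genzel and G. Kutyniok. The mismatch principle: the generalized Lasso under large model uncertainties. arXiv:1808.06329, 2018.

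L. Goldstein and X. Wei. Non-Gaussian observations in nonlinear compressed sensing via Stein discrepancies. *Inf. Inference*, 8, 2019.

B. Klartag and S. Sodin. Variations on the Berry–Esseen theorem. *Theory Probab. Appl.*, 56, 2012.

T. Komarova. Binary choice models with discrete regressors: identification and misspecification. *J. Econometrics*, 177:14–33, 2013.

A. Lewbel. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics*, 97, 2000.

T. Magnac and E. Maurin. Partial identification in monotone binary models: discrete regressors and interval data. *Rev. Econ. Stud.*, 75:835–864, 2008.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inf. Theory*, 59:482–494, 2013.

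Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. *Inf. Inference*, 6, 2017.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 218, 2008.

W. M. Schmidt. *Diophantine Approximation*. Lecture Notes in Mathematics 785, Springer, 1980.

C. Thrampoulidis and A. S. Rawat. The generalized Lasso for sub-Gaussian measurements with dithered quantization. *IEEE Trans. Inf. Theory*, 66, 2020.

Z. Yang, K. Balasubramanian, and H. Liu. On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795, 2017.

L. Zhang, J. Yi, and R. Jin. Efficient algorithms for robust one-bit compressive sensing. In *ICML*, 2014.
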